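# How Much VC-Dimension Can One Node Add to a Univariate Decision Tree?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The VC-dimension of a univariate decision tree is known to be at least the sum of the VC-dimensions of its subtrees. We ask how much larger it can be. With $d$ binary features, the root contributes only $\log_2 d$ bits to the description of a hypothesis. We prove that it can nevertheless double the sum, and that the factor 2 is optimal. In particular, a root that joins two degenerate trees of VC-dimension $d$ gives a tree of VC-dimension $(4+o(1))d$, while other subtrees with exactly the same VC-dimensions give $(2+o(1))d$. We also show that adding $d^{o(1)}$ nodes can nearly double the VC-dimension of a degenerate tree. It follows that splitting one leaf can raise a VC-dimension $V$ by $V^{1-o(1)}$, where the exponent is optimal. The constructions combine capacity-achieving erasure codes with lattice points on a sphere.**

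***Index Terms*—Machine Learning, VC-Dimension, Decision Trees, Decision Lists, Pruning, Erasure Codes**

## I. Introduction

A hypothesis class *shatters* a sample if it realizes every two-class labeling of the sample. Its Vapnik-Chervonenkis (VC) dimension is the size of the largest sample it shatters. Structural risk minimization [1] compares models by weighing training error against VC-dimension. Decision trees are grown and pruned through local changes, so for them we need to know how the VC-dimension responds to such changes.

We consider classes of univariate trees with a fixed structure $T$, in which the tested features and the leaf labels are free. Let $V(T,d)$ be the VC-dimension of this class on $d$ binary features. Earlier results include the following.

- For a tree with $N$ nodes, the VC-dimension is $\Omega(N)$ and $O(N\log d)$ [2].
- Trees of rank at most $r$, over all structures, have VC-dimension $\sum_{i\le r}\binom di$ [3].
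- Aslan *et al.* [4] computed exact values for small trees. They fitted a regression model whose inputs include the VC-dimensions of the two subtrees.
- Leboeuf *et al.* [5], [6] bounded growth functions recursively, for real-valued and categorical features. For real-valued features they obtained the bound $O(N\log(Nd))$.

The closest work is that of Yıldız [7], who proved that a tree with subtrees $T_L$ and $T_R$ satisfies

$$V(T,d)\ \ge\ V(T_L,d-1)+V(T_R,d-1). \tag{1}$$

His algorithm LB-binary applies (1) recursively, and its output serves as the complexity term in pruning. On the small trees examined in [7], the output is within 1 of the true value.

Inequality (1) is proved by fixing the feature at the root. Our question is how much is gained when that feature may depend on the labeling. There are only $d$ choices, so one might expect a gain of about $\log_2 d$, as for a single-node tree. Estimates of $V(T,d)$ up to a constant factor cannot decide this, and to our knowledge the question has not been studied. We obtain three answers.

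- The root multiplies the right-hand side of (1) by at most 2, up to lower-order terms and $O(\log d)$. The factor 2 is attained (Theorems 1 and 2).
- Two trees can have the same $d$ and the same subtree VC-dimensions, while their own VC-dimensions differ by a factor $2-o(1)$ (Theorem 3).
- Splitting one leaf adds at most $O(V+\log d)$ to a VC-dimension $V$. It can add $V^{1-o(1)}$ when $V=\Theta(d)$ (Theorem 4 and Corollary 3).

The upper bounds follow from routine counting, and our contribution is the lower bounds. These rest on a sample of almost $2d$ examples that a degenerate tree can fit under every labeling, once a few prescribed groups of examples have been sent elsewhere.

The construction borrows three ideas: the degree distribution and tree analysis of Tornado codes [8], [9], selective families [10], and the use of lattice points on a sphere by Behrend [11] and by Ruzsa and Szemerédi [12]. The effect of discarding a few points has a geometric precedent in the study of Radon partitions that survive deletions [13], [14].

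Section II gives the upper bound, and Section III constructs the sample. Sections IV and V apply the construction to a root node and to a leaf split. Section VI treats $L$-ary and continuous features, and Section VII concludes.

## II. An Upper Bound for Decision Trees with Binary Features

A *structure* is a rooted ordered binary tree, and *node* means internal node. The height is the largest number of nodes on a path from the root to a leaf. We assume that it is at most $d$. A hypothesis assigns a class to each leaf and a feature to each node, with no feature repeated along a path. An example goes left when the tested feature is 0 and right when it is 1. For a structure with $N$ nodes, counting the hypotheses gives

$$V(T,d)\le N\log_2 d+N+1. \tag{2}$$

Let $D_N$ be the *degenerate* structure with $N$ nodes in which every right child is a leaf. Its hypotheses are decision lists. As is well known [15], these are linear threshold functions: give the $j$th tested feature the weight $\pm2^{-j}$ and use the bias $\pm2^{-N-1}$, with the signs taken from the leaf labels. Together with (1), this gives

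$$N+1\le V(D_N,d)\le d+1,\qquad\text{so}\qquad V(D_d,d)=d+1. \tag{3}$$

**Lemma 1:** A union of $Q$ classes, each of VC-dimension at most $W$, has VC-dimension at most $2W+2\sqrt{W\ln Q}+2\ln Q$.

*Proof:* Suppose that $m=2W+x$ examples are shattered, where $x>0$. By Sauer's lemma and Hoeffding's inequality,

$$2^m\le Q\sum_{i\le W}\binom mi\le Q\,2^m e^{-x^2/(2m)}.$$

Thus $x^2\le2(2W+x)\ln Q$, which implies $x\le2\sqrt{W\ln Q}+2\ln Q$. ■

**Theorem 1:** Let $U$ be a structure with $k$ leaves, at depths $h_1,\dots,h_k$. Let $T$ be obtained by replacing these leaves with structures $T_1,\dots,T_k$. Put $W=\sum_iV(T_i,d-h_i)$ and $\Lambda=(k-1)\ln d$. Then

$$W\le V(T,d)\le2W+2\sqrt{W\Lambda}+2\Lambda. \tag{4}$$

*Proof:* The lower bound follows by repeating (1). For the upper bound, fix the features in $U$, which can be done in at most $d^{k-1}$ ways. In a sample shattered by the resulting subclass, at most $V(T_i,d-h_i)$ examples reach $T_i$. The subclass therefore has VC-dimension at most $W$, and Lemma 1 applies. ■

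The case $k=2$ is a converse of (1). We will show that its factor 2 cannot be reduced.

## III. Degenerate Trees with Two Examples per Feature

We describe a sample by the columns of its data matrix, and identify a feature with the set of examples on which it equals 1. Empty and repeated columns are allowed.

Fix a labeling. A family of features *peels* a set of examples if the set can be emptied by repeating the following step: choose a feature whose intersection with the current set is nonempty and of one class, and remove that intersection. No feature is chosen twice. If $j$ steps suffice, then $D_N$ classifies the set correctly for every $N\ge j$. A family that peels a set also peels its subsets.

For example, the features $\{1,2\},\{1,3\},\{2,3\}$ peel three examples under every labeling, because two of the examples share a class. The feature that comes first depends on the labeling.

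Call a set *blocked* if every feature that meets it contains examples of both classes from it. A union of blocked sets is blocked, so there is a largest one, which we call the *core*. If we peel for as long as possible, the remaining set is blocked and so lies in the core.

We first show how to dispose of a small remainder. This is the standard construction of selective families [10].

**Lemma 2:** Let $0<\beta<1$ and $\eta=(\beta/70)^2$. On any set of $m$ examples there is a family of at most $\beta m$ features that peels every subset of at most $\eta m$ examples, under every labeling.

*Proof:* For each power of two $u$ with $2\le u\le2\eta m$, draw $t_u=\lceil6u\ln(em/u)\rceil$ features, including each example independently with probability $1/u$. A set of size $s\in[u/2,u)$ meets a given feature in exactly one example with probability

$$\frac su\Big(1-\frac1u\Big)^{s-1}\ge\frac1{2e}>\frac16 .$$

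There are at most $(em/u)^u$ such sets, and $(em/u)^u(5/6)^{t_u}<1$. Hence we can choose the features so that every nonempty set of size at most $\eta m$ meets some feature in exactly one example. Such a set is peeled one example at a time.

Finally, $t_u\le14\sqrt{um}$. The number of features is therefore at most $14\sqrt{2\eta}\,m/(1-2^{-1/2})\le\beta m$. ■

The next lemma is the source of the factor 2. It uses the degree distribution of [8], with the examples of each class acting as erasures for the other class.

**Lemma 3:** Let $0<\beta,\eta<1$. There are positive integers $n_0,m_0$ with $(2-\beta)n_0\le m_0\le2n_0$, and a random family of $n_0$ features on $m_0$ examples, such that for every fixed labeling the expected size of the core is at most $\eta m_0$.

*Proof:* Choose an integer $J$ such that $\theta=J/(J+1)$ satisfies $2\theta^2>2-\beta$. Take $n$ features and $m=\lfloor2\theta^2n\rfloor$ examples. Each example independently draws a parameter $i\in\{1,\dots,J\}$ with probability $1/(\theta i(i+1))$. It then joins a uniformly random set of $i+1$ features.

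It suffices to show that the expected fraction of examples in the core tends to 0 as $n\to\infty$, along every sequence of labelings. By passing to subsequences, we may assume that the class proportions converge to $p_0$ and $p_1$.

Fix an odd integer $t$. Starting from a uniformly random example, explore the incidence graph of examples and features to depth $2t$. At each stage, the unseen examples are independent and are conditioned only on avoiding the features already opened. Without this conditioning, an example has parameter $i$ and lies in a given feature with probability $1/(\theta in)$.

Thus, while boundedly many vertices have been seen, the numbers of new examples of class $c$ and parameter $i$ in the next feature converge to independent Poisson variables with means $2\theta p_c/i$. The probability that they close a cycle tends to 0. The explored graph therefore converges in total variation to a random tree. In this tree, each feature has the stated Poisson numbers of children, and each non-root example with parameter $i$ and depth less than $2t$ has $i$ child features.

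Call every example at depth $2t$ *stuck*. Call an example of smaller depth stuck if each of its child features has a stuck child of the opposite class. When the explored graph is a tree, every core example in it is stuck. This follows by induction from the bottom, since each child feature of a core example contains a core example of the opposite class.

In the limiting tree, a feature at depth $2(t-j)+1$ has a Poisson number of stuck children of class $c$. Denote the mean by $\alpha_j^c$. Then $\alpha_1^c\le2J$. Using $\sum_{i\ge1}z^i/i=-\ln(1-z)$, we get

$$\alpha_{j+1}^c=2\theta p_c\sum_{i=1}^J\frac{\big(1-\exp(-\alpha_j^{1-c})\big)^i}{i}\ \le\ 2\theta p_c\,\alpha_j^{1-c}.$$

Since $4p_0p_1\le1$, it follows that $\alpha_{j+2}^c\le\theta^2\alpha_j^c$. The root is therefore stuck with probability at most $\max_c\alpha_t^c\le2J\theta^{t-1}$. Letting $t$ grow completes the proof. ■

By (3), no single family of $n$ features can peel almost $2n$ examples under all labelings. We can, however, find many families that rarely fail together.

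**Lemma 4:** For every $0<\beta<1$ there is an integer $C_0$ with the following property. Whenever $K\ge1$ and $n\ge C_0\ln(2K)$, there are $K$ families of $n$ features on a common set of $m$ examples, with $(2-\beta)n\le m\le2n$, such that under every labeling all but at most $C_0$ of the families peel the whole set.

*Proof:* Put $b=\beta/6$ and $\eta=(b/70)^2$. Take $n_0,m_0$ from Lemma 3 with parameters $b$ and $\eta/2$. Let

$$r=\lfloor n/(n_0+bm_0)\rfloor,\qquad m=rm_0 .$$

Then $m\le2n$. As $n$ grows, $m/n$ tends to $1/(n_0/m_0+b)\ge2-5b$. Hence $m\ge(2-\beta)n$ if $C_0$ is large enough.

Divide the examples into $r$ parts of size $m_0$. Form a random family by placing an independent copy of the family of Lemma 3 on each part. Add the at most $bm$ features of Lemma 2, and pad to $n$ features.

For a fixed labeling, this family peels the whole set unless the cores of the $r$ copies have total size greater than $\eta m$. By Hoeffding's inequality, that event has probability at most $e^{-r\eta^2/2}$.

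Now draw $K$ such families independently, and let $c=\lceil2m_0/\eta^2\rceil$. The probability that some labeling makes $c$ of them fail is at most

$$2^mK^ce^{-cr\eta^2/2}\le K^c(2/e)^m .$$

This is less than 1 when $C_0\ge4c$, because $m\ge n\ge C_0\ln(2K)$. ■

Cover [16] showed that halfspaces in $d$ dimensions fit most labelings of up to about $2d$ points in general position, and of no more. On a suitable sample, decision lists already reach this limit.

**Corollary 1:** For every $0<\varepsilon<1$ and all large $d$, there is a sample of at least $(2-\varepsilon)d$ examples with $d$ binary features on which $D_d$ realizes at least a $1-\varepsilon$ fraction of the labelings.

*Proof:* Apply Lemma 4 with $\beta=\varepsilon$, $n=d$ and $K=\lceil C_0/\varepsilon\rceil$, and average over the families. ■

Storing the $K$ families side by side would multiply the number of features by $K$. We avoid this cost by taking many groups of examples and letting them share features.

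**Lemma 5:** For every $0<\beta<1$ there is an integer $C$ with the following property. Let $\nu$ and $s$ be positive integers, and put

$$w=\lceil4\nu/\beta\rceil,\qquad M=(ws)^\nu .$$

For every integer $f\ge CM\ln(2M)$, there is a sample with $f$ features such that:

1. It has between $(2-\beta)f$ and $2f$ examples, divided into $M$ equal groups.
2. Under every labeling, one can delete at most $C\nu s^2w^\nu$ groups so that the features peel the rest.

*Proof:* The squared norms of the vectors in $\{0,\dots,s-1\}^\nu$ take at most $\nu s^2$ values. So there is a set $A$ of $K$ such vectors with equal norms, where $s^{\nu-2}/\nu\le K\le M$.

Index the groups by $\{1,\dots,ws\}^\nu$. Arrange the features in blocks indexed by $\{1,\dots,(w+1)s\}^\nu$. The number $B$ of blocks satisfies

$$1\ge M/B\ge1-\nu/w\ge1-\beta/4 .$$

Give each block $n=\lfloor f/B\rfloor$ features, and leave any other features empty.

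Let $C_0$ be the constant of Lemma 4 for $\beta/4$. If $C\ge C_0$ is large enough in terms of $\beta$, then $n\ge C_0\ln(2K)$ and $n\ge(1-\beta/8)f/B$. Lemma 4 gives families $\mathcal F_a$, $a\in A$, on a set of $m$ examples. Make each group a copy of this set. The sample size satisfies

$$2f\ge Mm\ge(2-\beta/4)(1-\beta/8)(1-\beta/4)f\ge(2-\beta)f .$$

Group $g$ stores its copy of $\mathcal F_a$ in block $g+a$. That is, the $j$th feature of block $b$ is the union, over all pairs $(g,a)$ with $g+a=b$, of the $j$th feature of $\mathcal F_a$ in group $g$.

```
Groups Sweep(labeling)
1  choose a in A such that F_a fails on the fewest groups
2  delete the groups on which F_a fails
3  for each remaining group g, in decreasing order of <a, g>
4      peel g with the features of block g + a
5  return the deleted groups
```

Fig. 1. The procedure used in Lemma 5. Ties in Line 3 are broken arbitrarily.

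Given a labeling, run the procedure in Fig. 1. On each group at most $C_0$ of the $K$ families fail. Hence Line 2 deletes at most $C_0M/K\le C\nu s^2w^\nu$ groups.

It remains to check that no other group interferes with Line 4. If a group $g'\ne g$ meets block $g+a$, then $g'+a'=g+a$ for some $a'\in A\setminus\{a\}$. Since $\|a\|=\|a'\|$,

$$\langle a,g'\rangle-\langle a,g\rangle=\langle a,a-a'\rangle=\tfrac12\|a-a'\|^2>0 .$$

So $g'$ has already been deleted or peeled. On the remaining examples, block $g+a$ is exactly the copy of $\mathcal F_a$ in $g$, and this family peels $g$. ■

## IV. VC-Dimension Gained at the Root

In a tree that branches, the groups deleted in Lemma 5 can be sent to a neighboring subtree. The next lemma provides the features that send them there.

**Lemma 6:** Let $U$ have height $h$ and leaves $1,\dots,k$ from left to right. Let $X_1,\dots,X_{k-1}$ be disjoint sets of examples, each divided into at most $t$ groups. There are $2h\cdot2^t$ features with which $U$ can realize every assignment that sends each group of each $X_i$ to leaf $i$ or to leaf $i+1$.

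*Proof:* The *type* of a node consists of its depth and whether it is a left or a right child. The root counts as a left child. Create a feature $F_{\tau,z}$ for each of the $2h$ types $\tau$ and each $z\in\{0,1\}^t$.

Let $v_i$ be the lowest common ancestor of leaves $i$ and $i+1$. Every node equals $v_i$ for exactly one $i$. From $v_i$, the path to leaf $i$ goes left once and then always right, and the path to leaf $i+1$ does the opposite. The nodes on the two paths from the root to these leaves therefore have distinct types.

For an example $x$ in the $j$th group of $X_i$, define $F_{\tau,z}(x)$ as follows.

- If $\tau$ is the type of $v_i$, the value is $z_j$.
- If $\tau$ is the type of another node on the two paths, the value is the direction in which the path leaves that node.
- Otherwise the value is 0.

At $v_i$, test the feature of its type whose vector $z$ encodes the desired assignment of $X_i$. Every example then reaches its assigned leaf. No feature repeats along a path, because the depths differ. ■

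**Theorem 2:** For every $0<\varepsilon<1$ there is $\gamma>0$ with the following property. Let $U$ have $k\ge2$ leaves and height at most $\gamma d$. Replace its leaves with $D_{N_1},\dots,D_{N_k}$, where every $N_i\ge\varepsilon d$, to obtain a structure $T$ of height at most $d$. Then

$$V(T,d)\ge(2-\varepsilon)(N_1+\dots+N_k).$$

*Proof:* Put $\beta=\varepsilon^2/20$ and $\eta=(\beta/70)^2$. We use Lemma 5 with $\nu=3$ and $s=\lceil3C/\eta\rceil$. Then $M$ depends only on $\varepsilon$, and the fraction of deleted groups is at most $3C/s\le\eta$.

Choose $\gamma\le\beta2^{-2M-1}$. Since $U$ has a node, $d\ge1/\gamma$. By decreasing $\gamma$, we may therefore assume that $d$ is large in terms of $\varepsilon$. Let

$$f_i=N_i-\lceil7\beta d\rceil\ge(1-0.4\varepsilon)N_i ,$$

and let $S_i$ be the sample of Lemma 5 with $f_i$ features. Then $(2-\varepsilon)N_i\le|S_i|\le2d$. We shatter the disjoint union of the $S_i$, using three kinds of features.

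- *Main features.* The $j$th main feature is the union of the $j$th features of all $S_i$ with $f_i\ge j$. There are at most $d-7\beta d$ of these.
- *Reserve features.* There are three sets $R_0,R_1,R_2$ of $\lfloor2\beta d\rfloor$ features each. The family of Lemma 2 for $S_i$ is stored in $R_{i\bmod3}$, again by taking unions. The other two sets vanish on $S_i$.
- *Routing features.* Apply Lemma 6 with $t=2M$, taking $X_i=S_i$ for $i<k-1$ and $X_{k-1}=S_{k-1}\cup S_k$. This needs at most $2\gamma d\,2^{2M}\le\beta d$ features.

The total is at most $d$, and we pad it to $d$.

Fix a labeling, and let Lemma 5 select the deleted groups of each $S_i$. Route the retained groups of $S_i$ to $D_{N_i}$. Route its deleted groups to subtree $i+1$ if $i<k$, and to subtree $k-1$ if $i=k$.

Subtree $i$ receives the retained part of $S_i$, and possibly the deleted parts of $S_{i-1}$ and $S_{i+1}$. These three samples use different reserve sets. By Lemma 2, each deleted part can be peeled with its own reserve set, without touching the other parts. After that, the first $f_i$ main features peel the retained part of $S_i$.

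This takes at most $4\beta d+f_i\le N_i$ nodes and uses no routing feature. We fill the remaining nodes with features not yet used on their paths. Every example is classified correctly. ■

**Corollary 2:** Let $T$ consist of a root and two copies of $D_{d-1}$. Then

$$V(T_L,d-1)=V(T_R,d-1)=d,\qquad V(T,d)=(4+o(1))d .$$

More generally, let $U$ have $k\ge2$ leaves and height $o(d)$, and extend each leaf to depth $d$ by a degenerate tree. The resulting structure has VC-dimension $(2+o(1))kd$.

*Proof:* Theorem 2 gives the lower bounds. The upper bounds follow from Theorem 1, since $W\le k(d+1)$ by (3) and $\Lambda\le k\ln d$. ■

Thus one degenerate tree holds about one example per node, while two or more of them hold about two per node. On all the structures of Corollary 2, LB-binary returns $(1+o(1))kd$, which is half of the true value.

One might still hope to replace (1) with a more accurate formula in the same quantities. The next theorem shows that every such formula has an asymptotic uncertainty of a factor 2.

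**Theorem 3:** For infinitely many $d$ there are structures $T$ and $T'$ such that

$$V(T_L,d-1)=V(T_R,d-1)=V(T'_L,d-1)=V(T'_R,d-1)=d,$$

while $V(T,d)=(4+o(1))d$ and $V(T',d)=(2+o(1))d$.

*Proof:* Let $P_h$ be the full structure of height $h$, which has $N=2^h-1$ nodes. Consider the integer $V(P_h,n)-n$ for $n\ge h$. At $n=h$ it equals $2^h-h\ge1$. It falls by at most 1 when $n$ increases by 1, and it tends to $-\infty$ by (2). So it equals 1 for some $n$.

Put $d=n+1$. Then $V(P_h,d-1)=d$, and in particular $d\ge2^h$. Take $T$ from Corollary 2, take $T'=P_{h+1}$, and let $h\to\infty$.

Apply Lemma 6 to $P_h$, with each $X_i$ consisting of $t=\lfloor\log_2(n/(2h))\rfloor$ single-example groups. With alternating leaf labels, $P_h$ shatters these $Nt$ examples. Since $h\le\log_2d$, we obtain $d\ge Nt=(1-o(1))N\log_2d$. Now (1) and (2) give

$$2d\le V(T',d)\le(2N+1)\log_2d+2N+2\le(2+o(1))d .$$

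■

## V. VC-Dimension Gained by Splitting Leaves

*Splitting* a leaf means replacing it with a node that has two leaves. This reverses the smallest pruning step. Section IV used Lemma 5 in dimension $\nu=3$. In higher dimensions, so few groups are deleted that a few short branches can absorb them.

**Theorem 4:** Fix $0<\varepsilon<1$, and put $\lambda=\sqrt{\ln d\,\ln\ln d}$. For all large $d$, one can turn $D_d$, whose VC-dimension is $d+1$, into a structure of VC-dimension at least $(2-\varepsilon)d$ by $e^{O(\lambda)}=d^{o(1)}$ splits.

*Proof:* We use Lemma 5 with

$$\beta=\varepsilon/4,\qquad f=\lceil(1-\beta)d\rceil,\qquad\nu=\big\lceil\sqrt{\ln d/\ln\ln d}\,\big\rceil .$$

Then $w^\nu=e^{O(\lambda)}$. Let $s$ be the largest positive integer for which $CM\ln(2M)\le f$. It exists for large $d$, and it satisfies $s\le d^{1/\nu}\le e^\lambda$. The sample has at least $(2-\varepsilon)d$ examples, and the number of deleted groups is at most

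$$t=C\nu s^2w^\nu=e^{O(\lambda)} .$$

The choice of $s$ gives $M=O(d/\ln d)$. Since $2s$ is not admissible, we also have $f<C2^\nu M\ln(2^{\nu+1}M)$. Hence the group size $m$ satisfies $m\le2f/M=e^{O(\lambda)}$, and $t\le M$ for large $d$.

Add $M$ features that indicate the group of an example, and $m$ features that indicate its position within the group. For large $d$ we have $f+M+m\le d$, and we pad to $d$ features.

Replace the right leaf of each of the first $t$ nodes of $D_d$ with $D_m$. This takes $tm=e^{O(\lambda)}$ splits, and the height remains $d$.

Given a labeling, take the groups deleted by Lemma 5, and add arbitrary groups until there are exactly $t$. Test their indicators at the first $t$ nodes. Each of these groups enters its own copy of $D_m$, where the position features classify it. The remaining $d-t\ge f$ nodes of the original path peel all other examples. ■

**Corollary 3:** If $T'$ is obtained from $T$ by splitting one leaf, then

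$$V(T',d)=O\big(V(T,d)+\log d\big).$$

On the other hand, for all large $d$ there is such a pair with

$$d<V(T,d)<3d/2,\qquad V(T',d)-V(T,d)\ge d\,e^{-O(\lambda)}=d^{1-o(1)} .$$

*Proof:* Fix the feature $x_j$ at the new node. On each of the sets $\{x_j=0\}$ and $\{x_j=1\}$, a hypothesis of structure $T'$ agrees with one of structure $T$. This subclass therefore has VC-dimension at most $2V(T,d)$. Lemma 1 with $Q=d$ gives the first claim.

For the second claim, take $\varepsilon=1/2$ in Theorem 4. Perform the splits one at a time, and stop when the VC-dimension first reaches $3d/2$. Every intermediate structure has at least $d+1$ leaves, so its VC-dimension exceeds $d$ by (1). The total increase is at least $d/2-1$ over at most $e^{O(\lambda)}$ splits. One of these splits has the required gain. ■

By comparison, one split raises the output of LB-binary by at most $\log_2(d+1)$. The true change in VC-dimension during a single pruning step can thus be almost exponentially larger than the estimated change.

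## VI. Generalization to $L$-ary and Continuous Features

For discrete data we follow [7]. The features may have different numbers of values, and a node with $L$ children tests a feature with $L$ values. For continuous data, a node compares one feature with a threshold, and features may be reused.

**Theorem 5:** Let $V$ be the VC-dimension of a structure. Let $W$ be the sum of the VC-dimensions of the subtrees of its root, each computed on the features available below the root.

1. For discrete data, $V\le2W+2\sqrt{W\ln d}+2\ln d$. For every fixed root arity $L\ge2$, the coefficient 2 of $W$ is optimal.
2. For continuous data, $V\le2W+O\big(\sqrt{W\ln(dW)}+\ln(dW)\big)$.

*Proof:* The discrete upper bound is proved as in Theorem 1, and Corollary 2 shows optimality for $L=2$.

For $L\ge3$, take $n$ binary features and let every subtree be $D_n$, so that $W=L(n+1)$. Fix $\varepsilon$, and build $S_1,\dots,S_L$ with their main and reserve features as in Theorem 2, with $n$ in place of $d$. Each of the $ML$ groups has two possible destinations. In place of the routing features, add one $L$-valued feature for each of the $2^{ML}$ assignments. The same argument gives $V\ge(2-\varepsilon)Ln$ for large $n$. Here $d=n+2^{ML}$, so $\ln d=o(W)$.

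For continuous data, the root divides a shattered sample of size $V$ in at most $d(V+1)$ ways. Apply Lemma 1 on this sample, with $\Lambda=\ln(d(V+1))$, to obtain

$$V\le2W+2\sqrt{W\Lambda}+2\Lambda\le3W+3\Lambda .$$

Hence $V=O(W+\ln d)$ and $\Lambda=O(\ln(dW))$. Substituting this into the first inequality proves the claim. ■

## VII. Conclusion

Apart from a term of order $\log d$, the VC-dimensions of the subtrees determine that of a binary-feature decision tree within an asymptotic factor 2, and no more closely. Both ends of this range occur for the same subtree values. The gain arises because a degenerate tree can fit typical labelings of twice as many examples as it can shatter. A small amount of branching lets it handle all labelings.

Our constructions need large $d$, so they are consistent with the exhaustive computations in [4] and [7]. They show that the tightness observed there for three and four features does not persist.

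Two questions remain open. We do not know whether the gain $d^{1-o(1)}$ from one leaf split can be improved to $\Omega(d)$. We also do not know whether the factor 2 is attained when all features are continuous, or when all have the same arity $L\ge3$.
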